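# Serving a Non-Convex Federated Model During Training: Worst-Case Error and Optimal Download Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning (FL) may answer inference requests while the model is still being trained. Han, Wang, Jiao and Huang schedule such a system by scoring each model version with a convergence bound, which rewards a small age of model (AoM). We study the quantity that this score stands for: the worst-case expected squared gradient norm of the model that answers a request. Losses are smooth and non-convex, and the gradient noise has bounded variance and a possibly time-varying law.

For FedAvg with prescribed, stable step sizes and any serving policy that does not inspect the model, we bound this error above and below in terms of how strongly requests concentrate on nearby versions. The bounds match up to constants for full participation with one local step, and more generally when the accumulated participation variance and client drift are bounded. In that regime, with constant step size and participation, the best guarantee for a given request improves with its permitted AoM.

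We then consider a client that answers one request in each of $T$ slots with $K$ expected downloads, while training uses a fixed expected number of gradients per slot. With step sizes tuned to $T$ and $K$, the optimal error is $\Theta(1/(K+1)+T^{-1/2})$ for deterministic download times, $\Theta(e^{-K}+T^{-1/2})$ for independent Bernoulli downloads, and $\Theta(T^{-1/2+1/(2^{K+2}-2)})$ for correlated downloads. No stochastic first-order algorithm improves the last rate, even with adaptive downloads.

## I. Introduction

An application that upgrades its model by FL [2] must keep answering requests during the upgrade. Each client answers with the last version it downloaded, and downloads are costly. Han et al. [1] formulated this joint training and inference problem. They give version $s$ a score $G_s$, which is a non-convex convergence bound after $s$ rounds. They then choose participation probabilities, Bernoulli download probabilities and service rates to minimize the score of the versions served.

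The bound $G_s$ controls the average squared gradient norm of the first $s$ versions. It does not control version $s$ itself. A schedule with a good score therefore need not have a good guarantee.

**Key question:** *What can be guaranteed about the model that actually answers a request, and which download schedules give the best guarantee?*

There are two challenges.

- **Challenge 1: Arbitrary traffic on model versions.** Downloads and queues can place any distribution on the versions. The standard descent argument controls weights proportional to the step sizes.
- **Challenge 2: Coupling between training and downloads.** The step sizes determine which versions are close to each other. Lower bounds on downloads must hold for all stable step sizes, and good schedules must be designed together with them.

For the first challenge, we group versions into windows of total step size about $1/L$, where $L$ is the smoothness constant. We show that the initial loss gap, and each increase in loss caused by noise, can be turned into a large gradient in whichever later window carries the most traffic. For the second, we use this result to reduce schedule design to spreading traffic over checkpoints.

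The main contributions are as follows.

- **Inference error characterization.** Theorem 1 gives upper and lower bounds for every distribution of the served version, provided that the serving policy does not inspect the model. It allows local steps, partial participation and time-varying stable step sizes. For full participation with one local step, it is tight up to universal constants for all step sizes up to $1/(8L)$.
- **Effect of AoM.** Where Theorem 1 is tight, and for constant step size and participation, Corollary 2 determines the best guarantee for one request at a given mean AoM. The freshest model has no vanishing guarantee.
- **Three download tradeoffs.** Theorem 2 gives the rates below for one client with steady traffic, a known horizon and a fixed expected number of gradients per slot. Theorem 3 extends the last lower bound to all stochastic first-order algorithms.
- **Cost of the score.** In the same setting, with about $2\ln T$ downloads, the score has a minimizer whose worst-case error is $\Omega(1/\log T)$. The probabilities $\beta_t=2/(t+2)$ achieve $O(T^{-1/2})$ within the same budget (Proposition 1).

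| Download times | Optimal worst-case error | Downloads needed for error $O(T^{-1/2})$ |
|---|---|---|
| Deterministic | $\Theta(1/(K+1)+T^{-1/2})$ | $\Theta(\sqrt T)$ |
| Independent, as in [1] | $\Theta(e^{-K}+T^{-1/2})$ | $\Theta(\log T)$ |
| Correlated | $\Theta(T^{-1/2+1/(2^{K+2}-2)})$ | $\Theta(\log\log T)$ |

For example, one download at a suitable random time gives error $O(T^{-1/3})$. Deterministic schedules need $\Omega(T^{1/3})$ downloads to match it.

## II. Related Work

Several papers study joint training and inference after [1]. Li et al. [3] model accuracy as decaying exponentially in the AoM. Xie et al. [4] adapt training to bursts of requests. Wan et al. [5] observe that a model's value need not decrease with age, and they trigger downloads by accumulated model change, assuming that the current server model is nearly optimal. *These works do not derive the worst-case error of the served model from the training process.*

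For non-convex stochastic gradient descent (SGD), Ghadimi and Lan [6] bound the error of an iterate sampled with weights determined by the step sizes. Dutta et al. [7] study the tail of the run. The work closest to Theorem 1 is by Drori and Shamir [8]. They show that a fixed iterate has no vanishing dimension-free guarantee. Under full participation, this already implies our $\Omega(1/(K+1))$ bound for deterministic schedules. They also show that the tuned rate in [6] is tight, by letting noise raise the loss in fresh coordinates.

We borrow that device and combine it with slow escape from a stationary point, as in [9], so that each coordinate descends again at a chosen time. Grimmer and Shen [10] obtain exact last-iterate bounds for SGD in the convex case. *To our knowledge, no earlier work characterizes the non-convex worst case for arbitrary output distributions and stable step sizes.*

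The exponent in the last row of the table is familiar from learning with few switches or batches [11]–[13]. Our correlated schedule adapts the grids used there. The matching lower bound combines copies of the hard instance of Arjevani et al. [14] at different time scales. *The batching results do not give the separation between deterministic, independent and correlated download times.*

## III. Joint Training and Serving Problem

We describe training in Sec. III-A and define the inference error in Sec. III-B.

### A. System Model

**FL in Slot $t$.** There are $N\ge2$ clients and slots $t=0,\dots,T-1$. The global loss is $f=\frac1N\sum_nF_n$. *Version* $t$ is the global model $x_t$ at the start of slot $t$.

We use the update of [1], with step sizes $\eta_t>0$ and participation probabilities $q_t^n\in(0,1]$ fixed in advance. The indicators $I_t^n\sim\mathrm{Bernoulli}(q_t^n)$ are independent. Each participant starts from $x_{t,0}^n=x_t$ and takes $\tau$ local steps:
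$$
x_{t,i+1}^n=x_{t,i}^n-\frac{\eta_t}{q_t^n}g_{t,i}^n,\qquad
x_{t+1}=x_t+\frac1N\sum_nI_t^n\,(x_{t,\tau}^n-x_t).
$$

**Assumption 1.** *Fix $L,\Delta,\sigma>0$ and $\epsilon\ge0$. An instance consists of a finite dimension, an initial point, losses and gradient oracles such that:*

- *Each $\nabla F_n$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.*
- *$\|\nabla F_n(x)-\nabla f(x)\|\le\epsilon$ for all $n$ and $x$.*
- *Each $g_{t,i}^n$ is computed from $x_{t,i}^n$ and a fresh independent seed. It has conditional mean $\nabla F_n(x_{t,i}^n)$ and conditional variance at most $\sigma^2$.*

These are the conditions of [1], except that the noise law may depend on the step, as in [8]. Remark 1 removes this difference from Theorem 1 when slots are rarely empty.

**Step Sizes.** Put $\bar\sigma^2=\sigma^2/\tau$ and
$$
h_t=L\tau\eta_t,\qquad
\rho_t=\frac1{N^2}\sum_n\frac1{q_t^n},\qquad
\kappa_t=\rho_t-\frac1N,\qquad
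\chi_t=\frac{L(\tau-1)\eta_t}{\min_nq_t^n}.
$$
The step sizes are *stable* if $h_t(1+\kappa_t)\le1/8$ and $\chi_t\le1/8$ for all $t$. We assume this throughout, in place of the step-size condition in [1]. Full participation gives $\kappa_t=0$, and $\tau=1$ gives $\chi_t=0$.

### B. Inference Performance

Let $V$ be the version that answers a request. For a stream of requests, or for several clients, take a randomly chosen request. A request answered in slot $t$ has AoM $t-V$.

**Definition 1.** *A serving policy is oblivious if the weights $w_s=\Pr(V=s)$ do not depend on the instance, and $\{V=s\}$ is independent of $x_s$ for each $s$.*

Download probabilities and service rates fixed in advance, as in Problem P1 of [1], give an oblivious policy. This holds even if participation forces a download, because $\{V=s\}$ involves only coins from slots $s$ and later.

Write $y_s=\mathbb E\|\nabla f(x_s)\|^2$. The *worst-case inference error* of an oblivious policy is
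$$
\mathcal E(w)=\sup\ \mathbb E\|\nabla f(x_V)\|^2=\sup\sum_sw_sy_s,
$$
where the supremum is over all instances. The score used in [1] corresponds to $\sum_sw_sG_s$.

## IV. Inference Error Characterization

We state the characterization in Sec. IV-A, prove it in Secs. IV-B and IV-C, and apply it to AoM in Sec. IV-D.

### A. Main Result

**Definition 2.** *A window is an interval $[j,k]$ of versions with $\sum_{j\le t<k}h_t\le1$. Let $W_r$ be the largest total weight of a window $[j,k]$ with $j\ge r$.*

Every single version is a window, and $W_r$ is non-increasing in $r$. With sums over $0\le t\le T-2$, define
$$
B(w)=L\Delta\,W_0+\bar\sigma^2\sum_th_t^2\rho_t\,W_{t+1},
$$
$$
\Gamma=\sum_th_t^2\kappa_t,\qquad
d_t=h_t^2\kappa_t\epsilon^2+h_t\chi_t^2(\bar\sigma^2+\epsilon^2).
$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, under Assumption 1, all stable step sizes and all oblivious policies satisfy*
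$$
\frac{c}{1+\Gamma}\,B(w)\ \le\ \mathcal E(w)\ \le\ C\Big(B(w)+\sum_td_tW_{t+1}\Big).
$$

Thus $\mathcal E(w)=\Theta(B(w))$ whenever $\Gamma=O(1)$ and $\sum_td_t=O(L\Delta)$. For full participation with $\tau=1$, both quantities are zero. Both are also bounded if the problem parameters are fixed, the $q_t^n$ are bounded away from zero, and $\sum_th_t^2=O(1)$. This includes the usual choice $\eta_t\propto T^{-1/2}$.

### B. Proof of the Upper Bound

Let $U_t=(x_t-x_{t+1})/(\tau\eta_t)$, and let $\bar U_t$ be its mean given the earlier slots. Put
$$
R_t=h_t\mathbb E\|\bar U_t-\nabla f(x_t)\|^2+h_t^2\mathbb E\|U_t-\bar U_t\|^2,
\qquad v_t=\bar\sigma^2h_t^2\rho_t+d_t.
$$
We begin with a client-drift estimate of the standard kind (see, e.g., [15]).

**Lemma 1.** $R_t\le\frac58h_ty_t+32v_t$.

**Proof.** Condition on the earlier slots, drop the index $t$, and put $Y=\|\nabla f(x)\|$. Let every client compute its local steps, whether or not it participates. These computations are independent of each other and of the indicators.

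Let $M_n=\max_{i<\tau}L(\mathbb E\|x_i^n-x\|^2)^{1/2}$. If $\tau=1$, then $M_n=0$. Otherwise, smoothness and orthogonality of the noise terms give
$$
M_n\le\chi\big(Y+\epsilon+M_n+\sigma/\sqrt{\tau-1}\big).
$$
Since $\chi\le1/8$, in both cases $M_n\le M:=2\chi(Y+\epsilon+\bar\sigma)$. Moreover,
$$
M^2\le Y^2/8+16\chi^2(\epsilon^2+\bar\sigma^2).
$$

Let $\bar g_n$ be the average of client $n$'s $\tau$ stochastic gradients. Its mean is within $M$ of $\nabla F_n(x)$, and its variance is at most $(\bar\sigma+M)^2$. Since $U=\frac1N\sum_n(I^n/q^n)\bar g_n$, we have $\|\bar U-\nabla f(x)\|\le M$ and
$$
\mathbb E\|U-\bar U\|^2\le\rho(\bar\sigma+M)^2+\kappa(Y+\epsilon+M)^2.
$$
Stability gives $h\rho\le1/8$ and $h\kappa\le1/8$. The conditional value of $R_t$ is therefore at most
$$
3h^2(\rho\bar\sigma^2+\kappa\epsilon^2)+\tfrac38hY^2+2hM^2\le\tfrac58hY^2+32v.
$$
Taking expectations proves the lemma. ∎

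**Weighted Descent.** Let $D_t=\mathbb Ef(x_t)-\inf f\ge0$. Smoothness, $h_t\le1$ and the identity $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ give
$$
2L(D_{t+1}-D_t)\le-h_ty_t+R_t.
$$
By Lemma 1, $h_ty_t\le6L(D_t-D_{t+1})+96v_t$. Multiply by the non-increasing sequence $W_{t+1}$ and sum by parts:
$$
\sum_tW_{t+1}h_ty_t\le6L\Delta W_0+96\sum_tW_{t+1}v_t. \tag{1}
$$

**Bounding One Version.** Fix $s$, and let $\mathcal I_s$ be the set of $t\in[0,s-1]$ for which $[t+1,s]$ is a window. Then $\sum_{t\in\mathcal I_s}h_t\le2$. Choose a reference version $u$ as follows.

- If $[0,s]$ is a window, take $u=0$. Smoothness gives $y_0\le2L\Delta$.
- Otherwise $\sum_{t\in\mathcal I_s}h_t>1$, so some $u\in\mathcal I_s$ has $y_u\le\sum_{t\in\mathcal I_s}h_ty_t$.

In both cases $[u,s-1]\subseteq\mathcal I_s$, and
$$
\|\nabla f(x_s)\|\le\|\nabla f(x_u)\|+\Big\|\sum_{t=u}^{s-1}h_t\bar U_t\Big\|+\Big\|\sum_{t=u}^{s-1}h_t(U_t-\bar U_t)\Big\|.
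$$
Square this inequality. Apply Cauchy–Schwarz to the first sum and martingale orthogonality to the second. This gives $y_s\le3y_u+12\sum_{t\in\mathcal I_s}(h_ty_t+R_t)$. By Lemma 1,
$$
y_s\le6L\Delta\,\mathbf 1\{[0,s]\text{ is a window}\}+\sum_{t\in\mathcal I_s}(23h_ty_t+384v_t). \tag{2}
$$

For fixed $t$, the versions $s$ with $t\in\mathcal I_s$ form a window starting at $t+1$, so their weight is at most $W_{t+1}$. Multiply (2) by $w_s$, sum over $s$, and use (1):
$$
\sum_sw_sy_s\le144L\Delta W_0+2592\sum_tv_tW_{t+1}.
$$
This is the upper bound of Theorem 1. ∎

### C. Proof of the Lower Bound

Put $\theta=1/(4\sqrt{1+\Gamma})$ and $\ell=\theta L$. Define
$$
\psi(u)=\begin{cases}u^2/2,&|u|\le1,\\ 1-(2-|u|)^2/2,&1\le|u|\le2,\\ 1,&|u|\ge2.\end{cases}
$$
All clients will have the same separable loss. A coordinate $u$ of *scale* $a>0$ contributes $\ell a^2\psi(u/a)$. This function is non-negative and has an $\ell$-Lipschitz derivative. The next lemma places a coordinate near the flat top so that it descends during a prescribed window.

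**Lemma 2.** *For each version $r$ and window $[j,k]$ with $j\ge r$, there is $z\in(0,1)$ with the following property. Suppose that a coordinate of any scale $a$ equals $\pm(2-z)a$ at version $r$ and receives no noise from slot $r$ on. Then, for each $s\in[j,k]$, its squared partial derivative at version $s$ is at least $e^{-8}\ell^2a^2$ on an event of probability at least $3/4$. This event depends only on participation in slots $r$ and later.*

**Proof.** By symmetry, take the positive sign and write the coordinate at version $t$ as $(2-z_t)a$. At a point $(2-\zeta)a$ with $\zeta\in[0,1]$, the derivative is $\ell a\zeta$. A local step therefore multiplies $\zeta$ by $1+\ell\eta_t/q_t^n$.

Stability gives $(1+\ell\eta_t/q_t^n)^{\tau-1}\le e^{\chi_t}\le2$. Hence, if $0\le z_t\le1/2$, all local gradients in slot $t$ are evaluated in this region, and
$$
z_{t+1}=(1+X_t)z_t,\qquad X_t=\frac1N\sum_nI_t^n\big((1+\ell\eta_t/q_t^n)^\tau-1\big).
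$$
The $X_t$ are independent and non-negative. The factor multiplying $I_t^n$ inside the sum is at most $2\theta h_t/q_t^n$. Thus $\mathbb EX_t\le2\theta h_t$ and $\operatorname{Var}X_t\le4\theta^2h_t^2\kappa_t$.

Let $\Lambda_s=\sum_{t=r}^{s-1}\ln(1+X_t)$. The function $\ln(1+x)$ is 1-Lipschitz on $[0,\infty)$. For $s\in[j,k]$, it follows that
$$
\operatorname{Var}\Lambda_s\le4\theta^2\Gamma\le\tfrac14,\qquad 0\le\mathbb E\Lambda_k-\mathbb E\Lambda_s\le1.
$$

Choose $z=\exp(-2-\mathbb E\Lambda_k)$. By Chebyshev's inequality, $|\Lambda_s-\mathbb E\Lambda_s|\le1$ with probability at least $3/4$. On this event, $ze^{\Lambda_s}\in[e^{-4},e^{-1}]$. Since $\Lambda_t$ is non-decreasing, induction gives $z_t=ze^{\Lambda_t}\le1/2$ for $r\le t\le s$. Hence $z_s\ge e^{-4}$. ∎

**The Instance.** For each $r$, choose a window attaining $W_r$, and let $z^{(r)}$ be the number given by Lemma 2. We use two kinds of coordinates.

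- One coordinate has scale $a_0=\sqrt{\Delta/\ell}$ and starts at $(2-z^{(0)})a_0$.
- For each slot $t\le T-2$, client $n$ and local step $i$, a coordinate $(t,n,i)$ starts at $0$ and has scale
$$
a_{t,n}=\frac{\eta_t\sigma}{Nq_t^n(2-z^{(t+1)})}.
$$

The noise in $g_{t,i}^n$ is a fair random sign times $\sigma$ in coordinate $(t,n,i)$, and zero elsewhere. Since $f\ge0$ and $f(x_0)\le\ell a_0^2=\Delta$, Assumption 1 holds.

**Its Error.** The squared gradient norm is the sum of the squared partial derivatives. By Lemma 2, the first coordinate contributes at least $\frac34e^{-8}\theta L\Delta W_0$ to $\sum_sw_sy_s$.

Coordinate $(t,n,i)$ stays at $0$ until its noise arrives, because $\psi'(0)=0$. If client $n$ participates in slot $t$, its local copy jumps to $\pm N(2-z^{(t+1)})a_{t,n}$. As $N\ge2$, this point lies on the flat top, so the remaining local steps do not move it. Aggregation then puts the coordinate at $\pm(2-z^{(t+1)})a_{t,n}$.

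Later participation is independent of $I_t^n$. By Lemma 2, this coordinate contributes at least
$$
q_t^n\cdot\tfrac34e^{-8}\ell^2\,\frac{\eta_t^2\sigma^2}{4N^2(q_t^n)^2}\,W_{t+1}.
$$
Summing over $n$ and $i$ gives $\frac3{16}e^{-8}\theta^2\bar\sigma^2h_t^2\rho_tW_{t+1}$. Summing over $t$ and using $\theta\ge\theta^2=1/(16(1+\Gamma))$ completes the proof of Theorem 1. ∎

**Remark 1 (time-independent oracles).** Suppose that, with probability at least $1/2$, every slot has a participant. Then the lower bound holds with a noise law that depends only on the client and the query point.

To see this, use half of the variance in the construction above. Add one clock coordinate for each pair $(t,i)$, initially zero and absent from the loss. At a point with $t\tau+i$ non-zero clock coordinates, the oracle acts as in step $(t,i)$. It also adds Gaussian noise of variance $\sigma^2/2$ to the next clock coordinate. Once all clock coordinates are non-zero, it is exact.

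If no slot is empty, the oracle almost surely reads the time correctly. Conditioning on $I_t^n=1$ cannot make this event less likely. The proof therefore holds with $1/4$ in place of $3/4$.

### D. Consequences for the Age of Model

The first consequence needs no bound on $\Gamma$.

**Corollary 1.** *Under the conditions of Theorem 1, $\mathcal E(w)\ge c\min\{L\Delta,\bar\sigma^2\}\max_sw_s$.*

**Proof.** Apply Theorem 1 with horizon $s+1$ and all weight on version $s$. Since $\rho_t\ge\kappa_t$, we have $B\ge L\Delta+\bar\sigma^2\Gamma$ for this horizon. Thus $\sup y_s\ge c\min\{L\Delta,\bar\sigma^2\}$ for every $s$. ∎

**Corollary 2.** *Suppose also that $h_t=h$ and $\rho_t=\rho$ are constant, $\Gamma\le1$, and $\sum_td_t\le L\Delta$. Consider one request answered in slot $t$, and let $0\le A\le t/4$. Among oblivious policies with mean AoM at most $A$, the smallest worst-case error is, up to universal constants,*
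$$
\frac{L\Delta+\bar\sigma^2h^2\rho\,t}{1+hA}.
$$

**Proof.** By Markov's inequality, $V\in[t-2A,t]$ with probability at least $1/2$. These versions can be partitioned into at most $1+2hA$ windows. Hence $W_r\ge1/(2+4hA)$ for all $r\le\lceil t/2\rceil$.

Conversely, let $V$ be uniform on the last $\lfloor2A\rfloor+1$ versions up to $t$. Its mean AoM is at most $A$. A window contains at most $2/h$ versions, so $W_0\le2/(1+hA)$. Also $W_r=0$ for $r>t$. Theorem 1 now gives both bounds. ∎

**Insights on freshness.** At $A=0$, the guarantee does not improve with training. A larger permitted age helps because it lets the client spread the request over more windows. A client with steady traffic that downloads in every slot still has a good *average* guarantee, since its weights are uniform. We next ask how many downloads such a guarantee requires.

## V. Download Schedule Design

We state the tradeoffs in Sec. V-A, prove the lower bounds in Sec. V-B, and construct matching schedules in Sec. V-C. Sec. V-D returns to the score of [1].

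### A. Three Download Tradeoffs

Take $T\ge2$, $\tau=1$ and $q_t^n=b/N$ with $1\le b\le N$. Then $\rho_t,\kappa_t\le1$ and $\chi_t=0$, so all step sizes with $h_t\le1/16$ are stable. Constants in this section depend only on $L,\Delta,\sigma,\epsilon$ and $b$. They do not depend on $T$, $K$ or $N$.

One client answers one request in each slot. It refreshes its serving copy in a random set of slots $S\subseteq\{1,\dots,T-1\}$, independent of training. Thus
$$
V_t=\max\{s\in S\cup\{0\}:s\le t\},\qquad w_s=\frac1T\sum_{t=0}^{T-1}\Pr(V_t=s).
$$
The budget is $\mathbb E|S|\le K$ for an integer $K\ge0$. Training uses a separate copy of the model; Remark 2 treats a shared copy.

A schedule is *deterministic* if $S$ is fixed. It is *independent* if each slot $t$ belongs to $S$ independently, with some probability $\beta_t$. A *correlated* schedule may have any law. Put
$$
H=T^{1/(2^{K+1}-1)},\qquad\text{so that}\qquad H^{2^K}=\sqrt{HT}.
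$$

**Theorem 2.** *In this setting, under Assumption 1, the infimum of $\mathcal E(w)$ over stable step sizes and schedules with budget $K$ is:*

1. *$\Theta(1/(K+1)+T^{-1/2})$ for deterministic schedules;*
2. *$\Theta(e^{-K}+T^{-1/2})$ for independent schedules;*
3. *$\Theta(\sqrt{H/T})$ for correlated schedules.*

The third lower bound holds for a larger class. A *general protocol* may query any client's gradient oracle at adaptively chosen points. In any slot, it may download to the serving client any point computed from its own randomness and the answers received before that slot. The decision to download may use the same information.

**Theorem 3.** *Suppose that, on every instance, a general protocol makes at most $bt$ expected queries before each slot $t$ and at most $K$ expected downloads. Then, on some instance satisfying Assumption 1, the expected squared gradient norm of its served model, averaged over the $T$ slots, is $\Omega(\sqrt{H/T})$.*

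### B. Lower Bounds

Since $H\ge1$, Theorem 3 supplies the terms $T^{-1/2}$ in Theorem 2. By Corollary 1, the other terms in parts 1 and 2 follow from lower bounds on $\omega=\max_sw_s$.

**Deterministic Schedules.** At most $K+1$ versions are served, so $\omega\ge1/(K+1)$.

**Independent Schedules.** Independence gives $\Pr(V_t=s)=\beta_s\Pr(V_t\le s)$ for $1\le s\le t$. Put $\Phi_s=\sum_{u\le s}w_u>0$. Averaging over $t$ gives $w_s\le\beta_s\Phi_s$. Since $\Phi_s\le\Phi_{s-1}+\omega$,
$$
K\ge\sum_{s\ge1}\frac{\Phi_s-\Phi_{s-1}}{\Phi_s}\ge\int_{w_0}^1\frac{dx}{x+\omega}\ge\ln\frac1{2\omega}.
$$
Thus $\omega\ge e^{-K}/2$.

**General Protocols.** We use the randomly rotated instance of Arjevani et al.

**Lemma 3 ([14, Sec. 4]).** *There is a universal $c_0\ge1$ with the following property. For every integer $m\ge1$, $p\in(0,1]$ and $\delta\in(0,1)$, there is a random function $\hat F$ on a Euclidean space, with an unbiased gradient oracle, such that:*

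- *$\hat F(0)-\inf\hat F\le c_0m$, the gradient is $c_0$-Lipschitz, and the oracle variance is at most $c_0/p$.*
- *For every randomized algorithm, with probability at least $1-\delta$, each of its first $(m-\ln(2/\delta))/(2p)$ query points has $\|\nabla\hat F\|\ge1/2$.*

**Proof of Theorem 3.** We first build a block of coordinates that remains hard until a given time $r\ge1$. For $\delta\in(0,1)$, put
$$
Q=2br/\delta,\qquad p=Q^{-1/2},\qquad m=\lceil2\sqrt Q+\ln(2/\delta)\rceil\le5\sqrt Q/\delta.
$$
Lemma 3 then covers the first $Q$ queries. Rescale the function and its oracle by
$$
F(x)=\frac{c_0\gamma^2}{L}\,\hat F\Big(\frac{Lx}{c_0\gamma}\Big),\qquad
\gamma^2=\frac{\delta^2\min\{L\Delta,\sigma^2\}}{5c_0^2\sqrt Q}.
$$
The gradient of $F$ is $L$-Lipschitz. Its initial gap is at most $\delta\Delta$, and its oracle variance is at most $\delta\sigma^2$.

Suppose that all clients share a loss that is a direct sum of independent blocks, one of which is $F$, and that $x_0=0$. Simulating the other blocks turns the protocol into a randomized algorithm for $F$.

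Fix a slot $t\le r$. After the queries made before that slot, let this algorithm query the $F$-block of the model served in slot $t$. By Markov's inequality, this query is among the first $Q$ with probability at least $1-\delta$. Hence, with probability at least $1-2\delta$, the served model satisfies
$$
\|\nabla f\|^2\ge\gamma^2/4\ge c_1\delta^3/\sqrt r, \tag{3}
$$
where $c_1>0$ depends only on $L,\Delta,\sigma$ and $b$.

If $H<128$, one block with $r=T$ and $\delta=1/4$ proves the theorem. Otherwise, define
$$
r_i=T\,64^iH^{1-2^i},\qquad i=0,\dots,K+1.
$$
These numbers satisfy
$$
r_0=T,\qquad r_{K+1}=64^{K+1},\qquad r_{i+1}\le r_i/2,\qquad
\frac{r_i}{\sqrt{r_{i+1}}}=8^{i-1}\sqrt{HT}.
$$
The slot intervals $P_i=[\lfloor r_{i+1}\rfloor,\lfloor r_i\rfloor)$, for $0\le i\le K$, are disjoint and have lengths at least $r_i/4$.

For each such $i$, take an independent block with $r=r_{i+1}$ and $\delta=\delta_i:=2^{-i-3}$. Their direct sum satisfies Assumption 1, because $\sum_i\delta_i\le1/4$.

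Call $P_i$ *costly* if it contains no download and (3), for block $i$, holds in its first slot. The expected number of intervals containing a download is at most $K$. The expected number in which (3) fails is at most $\sum_i2\delta_i\le1/2$. There are $K+1$ intervals, so the expected number of costly ones is at least $1/2$.

Each costly interval contributes total error at least
$$
\frac{r_i}4\cdot\frac{c_1\,8^{-i-3}}{\sqrt{r_{i+1}}}=\frac{c_1}{4\cdot8^4}\sqrt{HT}.
$$
Divide by $T$, and fix an instance whose error is at least the mean. ∎

### C. Matching Schedules

All three schedules download only at prescribed checkpoints, and they share one rule for the step sizes.

**Lemma 4.** *Let $0=s_1<\dots<s_J\le T-1$ be checkpoints whose gaps $m_j=s_{j+1}-s_j$ satisfy $\sum_j1/m_j\le2$. Use $h_t=\frac1{16}\max\{1/m_j,T^{-1/2}\}$ for $s_j\le t<s_{j+1}$, and $h_t=\frac1{16}T^{-1/2}$ for $t\ge s_J$. If $w$ is supported on the checkpoints, then $\mathcal E(w)=O(\max_sw_s)$.*

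**Proof.** We have $\sum_th_t^2\le3/256$, so Theorem 1 gives $\mathcal E(w)=O(W_0)$. The $h_t$ in each gap sum to at least $1/16$. A window therefore contains at most 17 checkpoints. ∎

**Deterministic Schedule.** Let $J'=\min\{K+1,\lfloor\sqrt T\rfloor\}$. Download at the positive multiples of $\lceil T/J'\rceil$ below $T$. There are at most $J'-1$ downloads, and each gap is at least $\sqrt T$. Every weight is at most $2/J'$, so Lemma 4 proves part 1.

**Independent Schedule.** Let $J=\lfloor\min\{e^K,\sqrt T\}\rfloor$ and $m_j=\lceil\sqrt{jJ}\rceil$ for $j<J$. Then $s_J\le J(J-1)\le T-1$ and $\sum_j1/m_j\le2$.

Download at checkpoint $s_j$ with probability $1/j$, for $2\le j\le J$. The expected number of downloads is at most $\ln J\le K$. This is reservoir sampling [16]: after checkpoint $s_j$, the held version is uniform on the first $j$ checkpoints. Hence
$$
\max_sw_s\le\frac1T\sum_{j<J}\frac{m_j}j+\frac1J\le\frac{4J}T+\frac1J\le\frac5J.
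$$
Lemma 4 proves part 2.

**Correlated Schedule.** Put $\alpha=4\sqrt{H/T}$ and $\nu_i=\alpha T\,2^{-i-1}(8H)^{-2^i}$. Direct substitution gives
$$
\nu_0=1/\alpha,\qquad 2^i\nu_i^2=\alpha T\nu_{i+1},\qquad \nu_{i+1}\le\nu_i/2,\qquad \nu_K\le1.
$$
Let $k\le K$ be the least index with $\nu_k\le1$. If $k=0$, then $\alpha\ge1$, and Lemma 4 applies with no downloads.

Otherwise, run stages $i=k-1,\dots,0$ in this order, starting at slot $0$. Stage $i$ consists of $n_i=\lceil\nu_i\rceil\le2\nu_i$ gaps, each of length $2^in_i$ and each ending at a checkpoint. The client downloads at exactly one of these $n_i$ checkpoints, chosen uniformly.

The reciprocals of the gaps sum to $\sum_i2^{-i}\le2$. Stage $i$ has length $T_i=2^in_i^2\le4\alpha T\nu_{i+1}$. The stages fit in the horizon, since
$$
\sum_iT_i\le8\alpha T\nu_1=8/\alpha^2\le T/2.
$$
It remains to bound the weights.

- Version $0$ serves at most $T_{k-1}\le4\alpha T$ requests.
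- A checkpoint in stage $i\ge1$ is chosen with probability at most $1/\nu_i$. It then serves at most $T_i+T_{i-1}\le8\alpha T\nu_i$ requests.
- A checkpoint in stage $0$ is chosen with probability at most $\alpha$.

Thus $\max_sw_s\le8\alpha$. Lemma 4 proves part 3 and completes the proof of Theorem 2. ∎

**Remark 2 (a shared copy).** In [1], participation also overwrites the serving copy. Theorem 2 is unchanged under this rule if $N\ge2bT$, with $K$ still counting the downloads in $S$. The client then never participates with probability at least $1/2$, so the new weights satisfy
$$
w_s/2\le w_s'\le w_s+1/(2T).
$$
The lower bounds lose at most a factor of two. The windows in Lemma 4 contain at most $16\sqrt T+1$ versions, so the upper bounds increase by $O(T^{-1/2})$.

### D. Comparison with the AoM-Based Score

For constant step size and participation, the score $G_s$ of [1] decreases in $s\ge1$. Extend it by any $G_0\ge G_1$.

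**Proposition 1.** *In the setting of Sec. V-A, let $G_s$ be non-increasing. Among independent schedules with budget $K$, the score $\sum_sw_sG_s$ has a deterministic minimizer. For $K=\lceil2\ln T\rceil$ and $h_t=T^{-1/2}/16$, this minimizer has $\mathcal E(w)=\Omega(1/\log T)$. The probabilities $\beta_t=2/(t+2)$ meet the same budget and give $\mathcal E(w)=O(T^{-1/2})$.*

**Proof.** We use pipage rounding [17]. For each slot $t$,
$$
\mathbb EG_{V_t}=G_t+\sum_{s<t}(G_s-G_{s+1})\prod_{s<u\le t}(1-\beta_u).
$$
This is non-increasing in each $\beta_u$. It is also concave along any direction that moves probability from one slot to another.

Start from a minimizer. Any two fractional probabilities can be shifted until one is integral, without changing their sum or increasing the score. A last fractional probability can be rounded up, because $K$ is an integer. The result is a deterministic minimizer, and Corollary 1 bounds its error from below.

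For $\beta_t=2/(t+2)$, we have $\sum_{t=1}^{T-1}\beta_t\le2\ln T$ and
$$
\Pr(V_t=s)=\frac{2(s+1)}{(t+1)(t+2)},\qquad 0\le s\le t.
$$
Summing over $t\ge s$ gives $w_s\le2/T$. Thus $W_0=O(T^{-1/2})$, and Theorem 1 applies. ∎

**Insights on clients' download behavior.** The rule $\beta_t=2/(t+2)$ needs no knowledge of the horizon. Because $w_s\le2/T$, it turns any time-averaged convergence bound into a guarantee for steady traffic, at the cost of a factor of two.

Theorem 2 concerns the guarantee for an individual client. For the average over clients, Theorem 1 applies to the pooled weights. Staggering deterministic downloads across clients can therefore improve that average.

## VI. Conclusion

For smooth non-convex FL with oblivious serving, we bounded the worst-case inference error in terms of the concentration of requests on windows of versions. For steady traffic and a fixed training rate, this gave tight and distinct rates for deterministic, independent and correlated downloads. The correlated rate is optimal among stochastic first-order protocols.

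These are worst-case statements about gradient norms, and the hard instances depend on the schedule. They do not contradict the accuracy gains measured in [1]. The sharp dependence of Theorem 1 on $\Gamma$ and $d_t$, when these terms are large, remains open.
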